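# Level and Dispersion of Equilibrium Prices in Microgrids With Batteries and Intermittent Supply

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the locational prices of a competitive equilibrium when supply fluctuates. The microgrid is radial, with linearized power flow and voltage limits. Prosumers have inelastic demand, equal lossless batteries without rate limits, and backup energy at a fixed cost. For every such network, we bound backup use from both sides, and prices from above, through operators that pool supply over time and electrical distance. We then assume a growth condition on the network and nonnegatively correlated supply with uniform sub-Gaussian tails. Under these assumptions we determine, up to constant factors, the surplus at which the average price collapses. For Gaussian supply, we obtain two-sided exponential bounds on the average price at every surplus. For small surplus and uncorrelated prosumers with a common autocovariance, we also determine the order of the number of price zones that the market needs. The constants do not depend on network size, horizon, battery capacity or voltage band. Explicit scaling laws follow for long uniform and regularly branching feeders.

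## I. Introduction

A prosumer in an islanded microgrid can cover a shortage from storage or from its neighbors. Battery capacity limits the first option, and the voltage band limits the second. A local market turns both limits into prices that vary with time and place.

Building on Li [2], Salehi et al. [1] defined a competitive equilibrium for voltage-constrained microgrids with dynamic loads, and proved that it maximizes welfare under convexity. They also identified two situations in which prices are simple. Prices are uniform if no voltage limit binds. They eventually vanish if, among other conditions, supply is constant and leaves a surplus that the network can distribute. The authors note that the latter hypotheses are restrictive, and suggest that low prices may also arise in markets dominated by renewables.

With intermittent supply on a long feeder, shortages and binding limits keep recurring, so neither result applies. This leaves two questions. How much surplus is needed before prices collapse? How many different prices does the microgrid need?

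Later work redesigns the market to obtain uniform energy prices [3] or adds grid-level objectives [4]. Online storage policies have been compared with the optimum [5], [6], and local markets with batteries have been simulated [7]. For a single store with random input, prices and shortfalls are classical subjects [8]–[10]. The closest network result is that of Kanoria et al. [11], who bound backup generation on lattices with independent supply and limits on line flows. To our knowledge, no two-sided estimate of equilibrium prices under voltage limits, uniform in network size and horizon, was available.

We answer both questions for lossless batteries, inelastic demand and fixed-cost backup. Our contributions are the following.

- On every radial network, we bound backup use and prices in terms of *pooled supply*, with no probabilistic assumption (Theorem 1).
- Under a growth condition on the network, and for nonnegatively correlated, uniformly sub-Gaussian supply, we identify the critical surplus. It equals the standard deviation of the supply pooled at that surplus. For Gaussian supply we also find the order of the decay exponent (Theorem 2).
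- Under the same assumptions, an explicit trace bounds the number of price zones needed. It has the right order when the surplus is small and prosumers are uncorrelated with a common autocovariance (Theorem 3).
- We evaluate these quantities in examples. Take a long uniform feeder and horizon, i.i.d. Gaussian fluctuations of variance $\sigma^2$, battery half-capacity $S\ge\sigma$ and voltage headroom $B\ge\sigma$, measured in units of power. The critical surplus then has order $\sigma^4/(S^2B)$, and at small surplus one price zone is needed per $SB/\sigma^2$ prosumers, up to constants (Corollary 1).

The proofs use several known ideas. Comparing the fluctuation in a region with the capacity of its boundary is the argument of Imry and Ma [12]. We combine it with Jackson–Bernstein inequalities [13] and chaining [14]. Our network condition is a form of strong recurrence [15], and the zones are built by the correlated rounding of [16].

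Section II sets up the model, and Section III contains the theorems and proofs. Section IV works out examples, and Section V concludes.

## II. Problem Formulation

### A. Prosumers With Batteries

There are $n$ prosumers and $T$ periods of unit length, indexed by $t=0,\dots,T-1$. We take $T$ to be a power of two, so that the time blocks used below are nested.

Prosumer $i$ has net supply $a_i(t)\in\mathbb R$, which is generation minus inelastic demand. Its battery has half-capacity $S\ge0$, and the state of charge is measured from half full:
$$
x_i(t+1)=x_i(t)+u_i(t),\quad |x_i(t)|\le S,\quad x_i(0)=x_i(T)=0. \tag{1}
$$
It can obtain backup energy, or shed load, in any amount $z_i(t)\ge0$ at unit cost. As in [1], unused energy may be discarded, so its injection satisfies
$$
p_i(t)\le a_i(t)-u_i(t)+z_i(t). \tag{2}
$$

We treat $a,u,z,p$ as arrays in $\mathbb R^{n\times T}$. Inner products, norms, positive parts and inequalities are entrywise. An $n\times n$ matrix acts on each period separately.

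### B. Microgrid Power Flows

The prosumers and a reference node $0$, which injects no power, form a tree with line resistances $r_e>0$. We use the LinDistFlow model [17] as in [1], with a symmetric voltage band $b>0$. The feasible injections in one period are
$$
\mathcal P=\Big\{p\in\mathbb R^n:\ \sum_i p_i=0,\ \|Rp\|_\infty\le b\Big\}.
$$
Here $R_{il}$ is twice the resistance shared by the paths from node $0$ to nodes $i$ and $l$.

Give line $e$ the conductance $1/(2r_e)$. Let $L$ be the $n\times n$ Laplacian obtained by eliminating node $0$ through a Schur complement. Then $RLv=v-v_0\mathbf 1$, where $v_0$ is a weighted average of $v$ over the neighbors of node $0$. Also, every $p$ with zero sum satisfies $p=L(Rp)$. Hence
$$
\{Lv:\|v\|_\infty\le b/2\}\subseteq\mathcal P\subseteq\{Lv:\|v\|_\infty\le b\}. \tag{3}
$$

Let $\mathcal W$ be the symmetric convex set of arrays $p+u$ such that $u$ satisfies (1) and $p(t)\in\mathcal P$ for all $t$. We write the supply as
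$$
a=\mu\mathbf 1+w+\xi,\qquad \mu\ge0,\quad 2w\in\mathcal W. \tag{4}
$$
The number $\mu$ is the *surplus* per prosumer and period, and $\xi$ is the fluctuation. The deterministic array $w$ holds daily cycles and differences between prosumers that half of the hardware can absorb. For constant supply and $\xi=0$, this corresponds to the topology condition in [1, Assumption 2], with a margin.

### C. Motivating Example (A Long Feeder)

Consider a path with equal resistances $r$, and put $B=b/(2r)$. Over $\tau$ periods, a group of $\ell$ consecutive prosumers has three buffers: a surplus $\mu\ell\tau$, stored energy of order $S\ell$, and imports of order $B\tau/\ell$. They are comparable when $\tau=S/\mu$ and $\ell=\sqrt{B/\mu}$.

This count suggests that scarcity is decided by the average supply over a window of that size. It is only a heuristic, since shortages in windows of all sizes compete for the same batteries and voltage band.

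## III. Main Results

### A. Equilibrium Prices

As in [1], the market clears with the whole supply profile known.

**Definition 1.** Prices $\lambda\in\mathbb R^{n\times T}$ and decisions $(u,z,p)$ form a *competitive equilibrium* if:

(i) each prosumer maximizes $\sum_t\big(\lambda_i(t)p_i(t)-z_i(t)\big)$ subject to (1), (2) and $z_i\ge0$;

(ii) for each $t$, the vector $p(t)$ minimizes $\langle\lambda(t),\cdot\rangle$ over $\mathcal P$.

The optimality conditions for (ii) are conditions (ii)–(v) of [1, Definition 1], with nonnegative voltage multipliers. An equilibrium exists by linear programming duality. Throughout, $\lambda$ is the price array of an arbitrary equilibrium and $Z=\|z\|_1$ is its total backup.

For an array $f$, define
$$
\mathrm{TV}(f)=\sum_{i}\sum_{t=1}^{T-1}|f_i(t)-f_i(t-1)|,\qquad \Omega(f)=S\,\mathrm{TV}(f)+b\|Lf\|_1 .
$$
Let $H(f)=\max_{g\in\mathcal W}\langle f,g\rangle$ and $G(f)=H(f)+\langle f,w\rangle$.

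**Lemma 1.** *We have $\Omega/4\le G\le3\Omega/2$ and $0\le\lambda\le1$. Every array $f$ with $0\le f\le1$ satisfies*
$$
Z\ge-\langle f,\xi\rangle-\mu\|f\|_1-G(f), \tag{5}
$$
*with equality for $f=\lambda$.*

*Proof.* Summation by parts shows that the batteries contribute $S\,\mathrm{TV}(f)$ to $H(f)$. By (3), the network contributes between $b\|Lf\|_1/2$ and $b\|Lf\|_1$. Thus $\Omega/2\le H\le\Omega$. Since $|\langle f,w\rangle|\le H(f)/2$, the bounds on $G$ follow.

Free disposal and unlimited backup make a prosumer's payoff unbounded unless $0\le\lambda\le1$. For $0\le f\le 1$,
$$
Z\ge\langle f,z\rangle\ge\langle f,p+u-a\rangle\ge-H(f)-\langle f,a\rangle,
$$
which is (5).

By Definition 1(i), $\lambda=1$ wherever $z>0$, constraint (2) is tight wherever $\lambda>0$, and $u$ minimizes $\langle\lambda,u\rangle$. By Definition 1(ii), $p$ minimizes $\langle\lambda,p\rangle$. All three inequalities are therefore equalities for $f=\lambda$. ∎

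### B. Pooled Supply

**Definition 2.** For $\nu>0$, let $\tau(\nu)$ be the least of $1,2,4,\dots$ that is at least $S/\nu$, capped at $T$. Let $M_\nu$ average each time series over consecutive blocks of length $\tau(\nu)$. The *pooling operator* at level $\nu$ is
$$
\Pi_\nu=M_\nu J_\nu,\qquad J_\nu=\big(I+(b/\nu)L\big)^{-1}.
$$

These operators commute. They are symmetric and have nonnegative entries with unit row sums, so they are contractions in $\ell_1$ and $\ell_2$. The number $1/J_\nu(i,i)$ measures how many prosumers are pooled with prosumer $i$. As $\nu\to\infty$, we have $\Pi_\nu\to I$.

For $q\ge1$, direct calculation gives
$$
M_\nu=M_\nu M_{q\nu},\qquad J_\nu=\big(q^{-1}I+(1-q^{-1})J_\nu\big)J_{q\nu}. \tag{6}
$$
In particular, $\Pi_\nu=K_\nu\Pi_{2\nu}$, where $K_\nu=M_\nu(I+J_\nu)/2$.

**Lemma 2.** *For every array $f$ and every $\nu>0$,*
$$
\Omega(\Pi_\nu f)\le4\nu\|f\|_1,\qquad \|f-K_\nu f\|_1\le\Omega(f)/\nu .
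$$

*Proof.* Write $\tau=\tau(\nu)$. If $\tau=T$, then $\mathrm{TV}(M_\nu f)=0$. Otherwise $\tau\ge S/\nu$, and $S\,\mathrm{TV}(M_\nu f)\le2S\|f\|_1/\tau\le2\nu\|f\|_1$. The identity $bLJ_\nu=\nu(I-J_\nu)$ gives $b\|LJ_\nu f\|_1\le2\nu\|f\|_1$. Applying these bounds to $J_\nu f$ and $M_\nu f$, respectively, proves the first inequality.

A time step inside a block separates at most $\tau^2/2$ ordered pairs of its periods. Hence $\|f-M_\nu f\|_1\le(\tau/2)\mathrm{TV}(f)$. The left side vanishes if $\tau=1$, and otherwise $\tau<2S/\nu$. In both cases,
$$
\|f-M_\nu f\|_1\le(S/\nu)\,\mathrm{TV}(f).
$$
Also, $\|f-J_\nu f\|_1=(b/\nu)\|J_\nu Lf\|_1\le(b/\nu)\|Lf\|_1$. The second inequality follows from $I-K_\nu=(I-M_\nu)+M_\nu(I-J_\nu)/2$. ∎

Put $\theta_j=1/\big(16(j+1)^2\big)$ and define
$$
F(\nu)=\sum_{j\ge0}F_j(\nu),\qquad F_j(\nu)=\big\|\big(|\Pi_{2^j\nu}\xi|-\theta_j2^j\nu\big)_+\big\|_1 .
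$$

**Theorem 1.** *For every microgrid of Section II, every array $\xi$, every equilibrium and every $\nu>0$,*
$$
Z\ge\big\|\big(-\Pi_\nu\xi-\mu-6\nu\big)_+\big\|_1 \tag{7}
$$
*and*
$$
Z+\mu\|\lambda\|_1+\tfrac18\Omega(\lambda)\le F(\nu)+\min\Big\{-\langle\lambda,\Pi_\nu\xi\rangle,\ \tfrac{\nu}{16}\|\lambda\|_1\Big\}. \tag{8}
$$

*Proof.* Let $\chi$ be the indicator of the entries where $-\Pi_\nu\xi>\mu+6\nu$, and set $f=\Pi_\nu\chi$. Then $0\le f\le1$ and $\|f\|_1=\|\chi\|_1$. Lemmas 1 and 2 give $G(f)\le6\nu\|\chi\|_1$. Substituting $f$ in (5) proves (7).

For (8), put $\nu_j=2^j\nu$ and $f^j=(I-K_{\nu_{j-1}})\lambda$. Then $|f^j|\le1$, and Lemma 2 gives $\|f^j\|_1\le2\Omega(\lambda)/\nu_j$. Since $\Pi_{\nu_j}-\Pi_{\nu_{j-1}}=(I-K_{\nu_{j-1}})\Pi_{\nu_j}$, telescoping yields
$$
\langle\lambda,\xi\rangle=\langle\lambda,\Pi_\nu\xi\rangle+\sum_{j\ge1}\langle f^j,\Pi_{\nu_j}\xi\rangle .
$$
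For any array $\eta$, any $h\ge0$ and any $f$ with $|f|\le1$,
$$
|\langle f,\eta\rangle|\le h\|f\|_1+\|(|\eta|-h)_+\|_1 . \tag{9}
$$
With $h=\theta_j\nu_j$, the $j$th term of the sum has absolute value at most $2\theta_j\Omega(\lambda)+F_j(\nu)$. Moreover, $\sum_{j\ge1}2\theta_j<1/8$. The equality case of Lemma 1 now gives
$$
Z+\mu\|\lambda\|_1+\tfrac14\Omega(\lambda)\le-\langle\lambda,\xi\rangle\le-\langle\lambda,\Pi_\nu\xi\rangle+\tfrac18\Omega(\lambda)+\sum_{j\ge1}F_j(\nu).
$$
This proves (8) with the first term of the minimum. By (9), $-\langle\lambda,\Pi_\nu\xi\rangle\le\nu\|\lambda\|_1/16+F_0(\nu)$, which proves it with the second. ∎

**Remark 1.** For $\mu>0$, taking $\nu=\mu$ gives $\|\lambda\|_1\le2F(\mu)/\mu$. All prices are therefore exactly zero when $F(\mu)=0$. This is a counterpart of [1, Theorem 2] for time-varying supply.

### C. The Critical Surplus

From now on, $\xi$ is random and square-integrable, and the equilibrium is any measurable selection. Define
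$$
s(\nu)^2=\frac{\mathbb E\|\Pi_\nu\xi\|_2^2}{nT},\qquad y(\nu)=\frac{\nu}{s(\nu)} .
$$
Thus $y(\mu)$ is the surplus measured in standard deviations of pooled supply. Fix $A\ge1$ and $\delta\in(0,1]$.

**Assumption 1 (network growth).** For all $i$, $\nu>0$ and $q\ge1$,
$$
J_{q\nu}(i,i)\le Aq^{1-\delta}J_\nu(i,i).
$$

By (6), every network satisfies this with $\delta=0$. The assumption asks that the size of a pool grow sublinearly in the voltage band.

**Assumption 2 (supply).** The array $\xi$ has mean zero, is not almost surely zero, and has nonnegative covariances between all entries. For all $i,t$ and all $\nu,x>0$,
$$
\mathbb P\big(|(\Pi_\nu\xi)_i(t)|>x\big)\le2\exp\Big(-\frac{x^2}{A^2s(\nu)^2}\Big).
$$

For Gaussian supply, the tail condition says that no pooled variance exceeds a constant times the average one. Correlations may have any range in space and time. Section IV verifies both assumptions in examples.

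In this section, $c$ and $C$ denote positive constants that depend only on $A$ and $\delta$ and may change from line to line.

**Lemma 3.** *Under Assumption 1, $J_\nu\le CJ_\nu^2$ entrywise. If Assumption 2 also holds, then $s$ is positive and nondecreasing, and*
$$
cq^{\delta/2}y(\nu)\le y(q\nu)\le q\,y(\nu)\qquad(q\ge1). \tag{10}
$$
*In that case $s(\nu)=\nu$ has a largest solution $\mu_*>0$, and $y(\nu)\ge1$ for $\nu\ge\mu_*$.*

*Proof.* Fix $i$, and let $L^{(i)}$ be $L$ without row and column $i$. The vector $\big(J_\nu(l,i)/J_\nu(i,i)\big)_{l\ne i}$ equals $(\nu I+bL^{(i)})^{-1}g$, where $g_l=-bL_{li}\ge0$. This inverse is entrywise nonnegative, and its derivative in $\nu$ is minus its square. The ratios are therefore nonincreasing in $\nu$, and Assumption 1 extends to all entries:
$$
J_{q\nu}\le Aq^{1-\delta}J_\nu . \tag{11}
$$

For $q_0=(2A)^{1/\delta}$, this reads $J_{q_0\nu}\le(q_0/2)J_\nu$. Inserting it in (6) gives $J_\nu\le J_\nu/2+(q_0/2)J_\nu^2$, so $J_\nu\le q_0J_\nu^2$.

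Identity (6) also gives $J_{q\nu}\le qJ_\nu$ and $J_\nu J_{2\nu}\le2J_\nu$, and hence $J_{2\nu}^2\le4J_\nu$. For $q\ge2$, we obtain
$$
J_{q\nu}^2\le4J_{q\nu/2}\le4Aq^{1-\delta}J_\nu\le Cq^{1-\delta}J_\nu^2 .
$$
For $1\le q\le2$, the same final bound follows from $J_{q\nu}\le2J_\nu$.

The time blocks are nested and $\tau(\nu)\le2q\,\tau(q\nu)$, so $M_{q\nu}\le2qM_\nu$. Since $\Pi_\nu^2=M_\nu J_\nu^2$, it follows that $\Pi_{q\nu}^2\le Cq^{2-\delta}\Pi_\nu^2$ entrywise.

Now $nT\,s(\nu)^2$ is the inner product of $\Pi_\nu^2$ with the covariance matrix of $\xi$, whose entries are nonnegative. Thus $s(\nu)>0$ and $s(q\nu)\le Cq^{1-\delta/2}s(\nu)$. By (6), $\Pi_\nu$ is an $\ell_2$ contraction applied to $\Pi_{q\nu}$, so $s(\nu)\le s(q\nu)$. This proves (10).

By (10), the set $\{\nu>0:s(\nu)\ge\nu\}$ is nonempty and bounded. Let $\mu_*$ be its supremum. Monotonicity of $s$, applied on each side of $\mu_*$, gives $s(\mu_*)=\mu_*$. ∎

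We call $\mu_*$ the *critical surplus*.

### D. Decaying Prices

Define the average price, backup and price variation by
$$
\bar\lambda=\frac{\mathbb E\|\lambda\|_1}{nT},\qquad \bar z=\frac{\mathbb EZ}{nT},\qquad \bar\omega=\frac{\mathbb E\,\Omega(\lambda)}{nT}.
$$

**Theorem 2.** *Let Assumptions 1 and 2 hold. Put $m=\max\{\mu,\mu_*\}$ and $y=y(m)$. There is $c_0\in(0,1]$, depending only on $A$ and $\delta$, such that the following hold.*

*(i) For every $\mu\ge0$, $\ \bar\lambda\le Ce^{-cy^2}$ and $\bar z+\bar\omega\le Cm\,e^{-cy^2}$.*

*(ii) If $\mu\le c_0\mu_*$, then $\bar\lambda\ge c$ and $\bar z\ge c\mu_*$.*

*(iii) If $\xi$ is Gaussian, then for every $\mu\ge0$, $\ \bar\lambda\ge c\,e^{-Cy^2}$ and $\bar z\ge c\,m\,e^{-Cy^2}$.*

*Proof.* (i) Let $\nu\ge\mu_*$ and $\nu_j=2^j\nu$. Integrating the tail bound in Assumption 2 gives
$$
\frac{\mathbb EF_j(\nu)}{nT}\le2A\,s(\nu_j)\exp\big(-\theta_j^2y(\nu_j)^2/A^2\big).
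$$
Lemma 3 gives $s(\nu_j)\le2^j\nu$. Since $y(\nu)\ge1$, it also gives
$$
\theta_j^2y(\nu_j)^2\ge c\,2^{\delta j}(j+1)^{-4}y(\nu)^2\ge c\big(2^{\delta j/2}+y(\nu)^2\big).
$$
Summing over $j$, we find
$$
\frac{\mathbb EF(\nu)}{nT}\le C\nu\,e^{-c\,y(\nu)^2}\qquad(\nu\ge\mu_*). \tag{12}
$$
Apply (8) with $\nu=m$. If $\mu\ge\mu_*$, the term $\nu\|\lambda\|_1/16$ is absorbed by the left side, and (12) proves the claim. If $\mu<\mu_*$, then $y=1$, and the claim follows from (8), (12) and $\bar\lambda\le1$.

*Backup in (ii).* Let $\eta$ be a uniformly chosen entry of $\Pi_\nu\xi$. It has mean zero, second moment $s(\nu)^2$ and fourth moment at most $Cs(\nu)^4$. Hölder's inequality gives a constant $c_1>0$ with
$$
\mathbb E(-\eta)_+=\tfrac12\mathbb E|\eta|\ge\frac{(\mathbb E\eta^2)^{3/2}}{2(\mathbb E\eta^4)^{1/2}}\ge c_1s(\nu).
$$
By (10), we can choose $c_0$ so that $\nu=c_0\mu_*$ satisfies $c_1s(\nu)\ge14\nu$. For $\mu\le\nu$, inequality (7) then gives $\bar z\ge c_1s(\nu)-7\nu\ge7c_0\mu_*$.

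*Backup in (iii).* By Assumption 2, each entry of $\Pi_m\xi$ has variance at most $2A^2s(m)^2$. The average variance is $s(m)^2$. Hence a fraction at least $1/(4A^2)$ of the entries have variance at least $s(m)^2/2$. Each such entry lies below $-8m$ with probability at least $ce^{-Cy^2}$. Inequality (7) with $\nu=m$ gives $\bar z\ge cm\,e^{-Cy^2}$.

*Prices in (ii) and (iii).* In both cases we have shown that $\bar z\ge c_2m\,e^{-C_2y^2}$, for constants $c_2,C_2$. Let $Z'$ be the equilibrium backup when the surplus is raised to $qm$, with $w$ and $\xi$ unchanged. By part (i) and (10),
$$
\frac{\mathbb EZ'}{nT}\le Cqm\,e^{-cq^\delta y^2}.
$$
Since $y\ge1$, a sufficiently large $q$, depending only on $A$ and $\delta$, makes this at most $\bar z/2$.

Now apply (5) to the new market with $f=\lambda$, the old price array. This gives $Z'\ge Z-(qm-\mu)\|\lambda\|_1$. Taking expectations yields $\bar\lambda\ge\bar z/(2qm)$, as required. ∎

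**Remark 2.** The average price stays a fixed fraction of the backup cost until the surplus reaches the order of $\mu_*$, however large the microgrid is. For Gaussian supply and $\mu\ge\mu_*$, its decay exponent has the same order as that of the probability that a typical entry of $\mu+\Pi_\mu\xi$ is negative.

### E. Price Zones

Consider a partition of the prosumers into at most $k$ zones. It is fixed over time and does not depend on the realization of $\xi$. Zones need not be contiguous. Let $Q$ be the matrix that averages within zones. The smallest mean-square error of zonal prices is
$$
d(k)=\min_Q\frac{\mathbb E\|\lambda-Q\lambda\|_2^2}{nT}.
$$
Define
$$
N_*=\operatorname{tr}J_{\mu_*}=\operatorname{tr}\big(I+(b/\mu_*)L\big)^{-1}.
$$

**Theorem 3.** *Let Assumptions 1 and 2 hold.*

*(i) For every $\mu\ge0$ and $k\ge1$, we have $d(k)\le CN_*/k$.*

*(ii) Suppose also that $\mu\le c_0\mu_*$, and that the processes $\xi_i(\cdot)$ are mutually uncorrelated with a common autocovariance. Then $d(k)\ge c$ whenever $k\le cN_*$.*

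*Proof.* (i) Since $d(k)\le1$, we may assume $k\ge N_*$. Put $\nu=\mu_*k/N_*$ and $J=J_\nu$. Theorem 2(i) and (10) give $\bar\omega\le C\mu_*$ for every $\mu$. For $f\in[0,1]^n$,
$$
\sum_{i,l}J(i,l)(f_i-f_l)^2=2f^\top(I-J)f\le\frac{2b}{\nu}f^\top Lf\le\frac{2b}{\nu}\|Lf\|_1 . \tag{13}
$$

Independently of $\xi$, draw $k$ independent centers, choosing node $l$ with probability $J(l,l)/\operatorname{tr}J$. Prosumer $i$ inspects them in order and accepts center $l$ with probability $J(i,l)/J(l,l)$. This ratio is at most one by the maximum principle. The prosumer joins the zone of the first center it accepts, or the first zone if it accepts none.

Each trial succeeds with probability $1/\operatorname{tr}J$. Given success, the center has distribution $J(i,\cdot)$. In squared error, a zone's mean price fits its members at least as well as its center's price. Averaging over the random partition and using (13), we obtain
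$$
d(k)\le\frac{2\bar\omega}{\nu}+e^{-k/\operatorname{tr}J}.
$$
The first term is at most $CN_*/k$. Assumption 1 gives $k/\operatorname{tr}J\ge(k/N_*)^\delta/A$, so the second term is also at most $CN_*/k$.

(ii) By Theorem 2(ii), $\bar z\ge c\mu_*$. By (10) and (12), there is a constant $q\ge1$ such that $\nu=q\mu_*$ satisfies $\mathbb EF(\nu)\le nT\bar z/2$. Put $\eta=\Pi_\nu\xi$. Inequality (8) gives
$$
-\mathbb E\langle\lambda,\eta\rangle\ge c\,nT\mu_* . \tag{14}
$$

By hypothesis, the covariance matrix of each $\eta(t)$ is a scalar multiple of $J_\nu^2$. Any $Q$ is an orthogonal projection of rank at most $k$, so $\operatorname{tr}(QJ_\nu^2Q)\le k$. Lemma 3 gives $\operatorname{tr}J_\nu^2\ge c\operatorname{tr}J_\nu\ge cN_*$. Therefore
$$
\mathbb E\|Q\eta\|_2^2\le(Ck/N_*)\,nT\,s(\nu)^2 .
$$
Write $\langle\lambda,\eta\rangle=\langle\lambda-Q\lambda,\eta\rangle+\langle\lambda,Q\eta\rangle$ for the minimizing $Q$. The Cauchy–Schwarz inequality and (14) give
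$$
c\mu_*\le s(\nu)\Big(\sqrt{d(k)}+\sqrt{Ck/N_*}\Big).
$$
Since $s(\nu)\le\nu=q\mu_*$, the claim follows. ∎

**Remark 3.** Proposition 2 of [1] gives an exactly uniform price when no voltage limit binds. Theorem 3 allows limits to bind repeatedly. Under the hypotheses of part (ii), the number of zones needed for a small fixed error has order $N_*$, even if the best partition is chosen.

## IV. Examples

In this section, node $0$ is attached by a single line and all other lines have resistance $r$. Put $B=b/(2r)$. We write $\asymp$ for two-sided bounds whose constants depend only on the exponents and constants in the stated hypotheses.

### A. Branching Feeders With Independent Supply

Let $V_i(h)$ be the number of prosumers within $h$ lines of prosumer $i$. Call the feeder *$\alpha$-regular* if $V_i(h)\asymp\min\{n,h^\alpha\}$ for all $i$ and all integers $h\ge1$. Paths have $\alpha=1$, and self-similar trees such as Vicsek trees have $\alpha>1$. Put
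$$
\ell(\nu)=\min\Big\{n,\ \max\big\{1,(B/\nu)^{\alpha/(1+\alpha)}\big\}\Big\}.
$$

**Proposition 1.** *On an $\alpha$-regular feeder, $J_\nu(i,i)\asymp1/\ell(\nu)$, and Assumption 1 holds with $\delta=1/(1+\alpha)$.*

*Suppose also that the entries of $\xi$ are i.i.d. with mean zero and variance $\sigma^2>0$, and are either Gaussian or bounded by a constant times $\sigma$. Then Assumption 2 holds, and*
$$
s(\nu)^2\asymp\frac{\sigma^2}{\tau(\nu)\,\ell(\nu)}.
$$

*Proof.* Put $\kappa=B/\nu$ and $h=\lceil\kappa^{1/(1+\alpha)}\rceil$. Let $\mathcal D(f)$ be the sum of $(f_l-f_{l'})^2$ over lines between prosumers. Then
$$
1/J_\nu(i,i)=\min\big\{\|f\|_2^2+\kappa\mathcal D(f):\ f_i=1\big\}.
$$
The minimum is at least $1$. If $f\ge1/2$ within distance $h$ of $i$, then $\|f\|_2^2\ge V_i(h)/4$. Otherwise $\mathcal D(f)\ge1/(4h)$. The minimum is therefore at least a constant times $\ell(\nu)$.

The choice $f=\mathbf 1$ shows that it is at most $n$. For a second choice, let $Y$ be the set of nodes at distance $2h$ from $i$ that lie on a path from $i$ to a node at distance $3h$. Choose one such far node for each member of $Y$. The balls of radius $h$ around these far nodes are disjoint and lie within distance $4h$ of $i$. Hence $|Y|$ is bounded by a constant.

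On the paths from $i$ to $Y$, let $f$ decrease linearly from $f_i=1$ to $0$. Give every other node the value at its nearest node on these paths, using $i$ alone if $Y$ is empty. Then $f$ vanishes at distance $3h$ and beyond, so
$$
\|f\|_2^2+\kappa\mathcal D(f)\le V_i(3h)+\kappa|Y|/(2h).
$$
This is at most a constant times $h^\alpha$. The estimate of $J_\nu(i,i)$ follows, and it implies Assumption 1.

The variance of $(\Pi_\nu\xi)_i(t)$ is $\sigma^2(J_\nu^2)(i,i)/\tau(\nu)$. The eigenvalues of $J_\nu$ lie in $(0,1]$, so Lemma 3 gives $(J_\nu^2)(i,i)\asymp J_\nu(i,i)$. Assumption 2 now follows from the Gaussian tail bound or Hoeffding's inequality. ∎

**Corollary 1.** *Assume all the hypotheses of Proposition 1, and put $\rho=SB/\sigma^2$.*

*(i) If $S,B\ge\sigma$, $\ n\ge\rho^\alpha$ and $T\ge S^2\rho^\alpha/\sigma^2$, then*
$$
\mu_*\asymp\frac{\sigma^2}{S\rho^\alpha},\qquad \frac{n}{N_*}\asymp\rho^\alpha,
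$$
*and $y(\mu)^2\asymp(\mu/\mu_*)^{1/(1+\alpha)}$ for $\mu_*\le\mu\le\sigma$.*

*(ii) If $S=0$, $B\ge\sigma$ and $n\ge\ell_0:=(B/\sigma)^{2\alpha/(2+\alpha)}$, then $\mu_*\asymp\sigma/\sqrt{\ell_0}$ and $n/N_*\asymp\ell_0$.*

*Proof.* Proposition 1 gives $y(\nu)^2\asymp\nu^2\tau(\nu)\ell(\nu)/\sigma^2$ and $n/N_*\asymp\ell(\mu_*)$.

In (i), put $\nu_1=\sigma^2/(S\rho^\alpha)$. For $\nu_1\le\nu\le\sigma$, we have $\tau(\nu)\asymp S/\nu$ and $\ell(\nu)=(B/\nu)^{\alpha/(1+\alpha)}$. Thus $y(\nu)^2\asymp(\nu/\nu_1)^{1/(1+\alpha)}$.

In (ii), put $\nu_1=\sigma/\sqrt{\ell_0}$. Then $\tau(\nu_1)=1$ and $\ell(\nu_1)=\ell_0$.

In both cases $y(\nu_1)\asymp1=y(\mu_*)$. By (10), $\mu_*\asymp\nu_1$, and the claims follow. ∎

On a path in case (i), the critical surplus has order $\sigma^4/(S^2B)$. It falls with the square of battery capacity, but only with the first power of the voltage band. For Gaussian supply and $\mu_*\le\mu\le\sigma$, Theorem 2 becomes
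$$
c\,e^{-C\sqrt{\mu/\mu_*}}\le\bar\lambda\le C\,e^{-c\sqrt{\mu/\mu_*}} .
$$
Batteries also make prices more uniform in space. At small surplus, the number of prosumers per zone has order $(B/\sigma)^{2/3}$ in case (ii) and $SB/\sigma^2$ in case (i).

### B. A Uniform Feeder With Correlated Supply

**Proposition 2.** *Let the feeder be a path. Let $\xi$ be a nonzero centered Gaussian array whose covariances are nonnegative and depend only on $(i-l,\,t-t')$. Then Assumptions 1 and 2 hold with absolute constants. Moreover, $s(\nu)$ is comparable to the standard deviation of the average of $\xi$ over $\lceil\ell(\nu)\rceil$ consecutive prosumers and $\tau(\nu)$ consecutive periods.*

*Proof.* Proposition 1 gives Assumption 1. Define $\phi>0$ by $\cosh\phi=1+\nu/(2B)$. Solving the tridiagonal system shows that, for $i\le l$, the entry $J_\nu(i,l)$ is a fixed multiple of
$$
\cosh\big(\phi(i-\tfrac12)\big)\cosh\big(\phi(n+\tfrac12-l)\big).
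$$
The rows sum to one, so $J_\nu(i,l)\asymp e^{-\phi|i-l|}/\ell'$, where $\ell'=\min\{n,\lceil1/\phi\rceil\}\asymp\ell(\nu)$.

Each row therefore dominates a constant multiple of the uniform weights on an interval of $\ell'$ nodes. It is also dominated by a sum of such uniform weights with geometrically decreasing coefficients of bounded total.

Because the covariances are nonnegative, the variance of a sum with nonnegative weights is monotone in those weights. Stationarity and the triangle inequality then show that every entry of $\Pi_\nu\xi$ has standard deviation comparable to that of an $\ell'\times\tau(\nu)$ average. The same comparison lets us replace $\ell'$ by $\lceil\ell(\nu)\rceil$. The Gaussian tail bound gives Assumption 2. ∎

For instance, add a common Gaussian weather term, white in time with variance $\sigma_0^2$, to independent white Gaussian noise of variance $\sigma^2$. Then
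$$
s(\nu)^2\asymp\frac{\sigma_0^2+\sigma^2/\ell(\nu)}{\tau(\nu)}.
$$
Theorem 2 and Theorem 3(i) apply to this supply, and also to supply with long memory. Theorem 3(ii) does not cover the common term.

### C. A Star Network

Assumption 1 cannot be dropped from Theorem 2. Take a star with $S=B=1$, $w=0$ and i.i.d. Gaussian fluctuations of variance $1/4$. Let $0<\mu\le1/2$, $n\ge\mu^{-2}$ and $T\ge1/\mu$.

The eigenvalues of $bL$ are $0$, $n$ and $1$, the last with multiplicity $n-2$. Every diagonal entry of $J_\nu^2$ is thus at most $1/n+\nu^2/(1+\nu)^2$, and their mean is at least half of this. Hence Assumption 2 holds, and $s(\nu)^2\le\nu^2/(2\tau(\nu))$ for $\nu\ge\mu$. It follows that $\mu_*\le\mu$ and $y(\mu)^2\ge2/\mu$.

However, a leaf can draw at most $2$ from its line and $2$ from its battery in one period. Its price equals one whenever its supply is below $-4$. So $\bar\lambda$ stays bounded away from zero as $\mu\to0$, while the bound in Theorem 2(i) would tend to zero.

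## V. Conclusions

We have related equilibrium prices in a voltage-constrained microgrid to supply pooled over time and electrical distance. Under Assumptions 1 and 2, the equation $s(\mu_*)=\mu_*$ locates the collapse of the average price up to constants. For small surplus and uncorrelated prosumers with a common autocovariance, $\operatorname{tr}J_{\mu_*}$ gives the order of the number of price zones. Both quantities can be computed from the network, the battery size and the supply covariance, without clearing the market.

The stochastic results concern averages over prosumers and periods, and their constants are not optimized. They do not cover battery losses, binding charging rates, elastic demand or nonlinear power flow. These extensions, and estimates for the price at an individual node, remain open.
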